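# RANDOM BITS NEEDED FOR FAST MONOTONE NON-SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms based on random samples choose $k$ of $n$ elements with $O(n)$ function evaluations, and achieve a constant approximation ratio for monotone functions of constant submodularity ratio $\gamma$. We ask how much randomness this takes. Fix $0<\gamma<1$, let $n^{\Omega(1)}\le k\le cn$ for a small constant $c$, and allow each evaluation an inverse-polynomial relative error that may depend on the earlier queries. We prove that every constant-factor algorithm making $nk^{1-\Omega(1)}$ evaluations, on arbitrary sets, needs $\Omega(k)$ random bits. Submodular functions need none. Conversely, $O(k\log(n/k))$ bits suffice with $O(n)$ evaluations of relative error $n^{-6}$, so the bound is tight when $k$ is proportional to $n$. For exact evaluations, we prove the $\Omega(k)$ bound for the Stochastic-Lazier-Greedy Algorithm when its samples have size $O(n/k)$ and depend on the random bits alone.

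*Key words and phrases.* Cardinality constraint, submodularity ratio, stochastic greedy, randomness complexity, lower bound.

## 1. Introduction

Feature selection, sensor placement and many related tasks ask for $k$ elements of a ground set of size $n$ that maximize a monotone set function. For submodular functions, the greedy algorithm of Nemhauser et al. [15] has ratio $1-1/e$ and makes $O(nk)$ evaluations. Mirzasoleiman et al. [14] reduce this to $O(n\log(1/\epsilon))$ evaluations, at a loss of $\epsilon$, by examining a fresh random sample in each iteration. Randomness is not essential to such a speedup. The threshold algorithm of Badanidiyuru and Vondrák [3] is deterministic and nearly linear, and Li et al. [13] give a deterministic algorithm with $O(n/\epsilon)$ evaluations.

For non-submodular functions, Das and Kempe [5] prove the greedy ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio. Harshaw et al. [8] show that polynomially many evaluations cannot improve it. Khanna et al. [11] extend the sampling method to this setting. Han et al. [7] add inexact selection: their Stochastic-Lazier-Greedy Algorithm (SLG) accepts any sampled element whose gain is within a random factor $\xi$ of the best in the sample. Its ratio is $1-e^{-\mu\gamma}-\epsilon$, where $\mu=\mathbb E\xi$. The deterministic nearly linear algorithms of Kuhnle et al. [12] have worst-case guarantees that also involve the diminishing-return ratio, which can vanish while $\gamma>0$.

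The number of evaluations of the SLG is optimal up to logarithmic factors, by a result of Peng and Rubinstein [17]. It remains to ask whether its $k$ fresh samples could be generated from a short seed, or whether another fast algorithm could manage with one. We know of no earlier lower bound on this resource. Lower bounds for deterministic algorithms say little about it. Trying all seeds of $b$ bits multiplies the cost by $2^b$, and the greedy algorithm costs only $nk$, so that argument cannot go beyond about $\log_2k$ bits.

Our main result is an exponentially larger bound. Fix $0<\gamma<1$ and any positive target ratio, and suppose that evaluations have relative error at most $\eta$. The errors may depend on earlier queries, but the oracle does not see the random bits. Put $\Lambda=\ln(n/\eta)$. For a small constant $c$, if $k\le cn$ and $n\le q\le cnk/\Lambda$, then every algorithm with $q$ evaluations needs
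$$\Omega\Big(\frac{k}{\Lambda}\ln\frac{nk}{q\Lambda}\Big)$$
random bits (Theorem 3.5). This is $\Omega(k)$ when $k=n^{\Omega(1)}$, $\eta=n^{-O(1)}$ and $q\le nk^{1-\Omega(1)}$. The inexact selection of the SLG already supplies the required error (Corollary 3.6). Theorem 3.8 gives an upper bound that matches when $k$ is proportional to $n$. For exact evaluations our lower bound is narrower: it covers the SLG with samples determined by the seed alone (Theorem 3.7).

Several ideas in the proofs have earlier sources. Our hard functions are soft minima, a standard smoothing in robust submodular optimization [1, 10]. We find a mixed fixed point and then sample from it, as in the purification of equilibria of Lipschitz games [2]. Topological arguments give lower bounds in replicable learning [6], and the limits of short seeds under adaptive interaction are studied for estimation [9] and streaming [4]. The upper bound combines random perturbation in the manner of Saks and Zhou [18] with Newman's sampling argument [16].

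Sect. 2 fixes the model, Sect. 3 contains the construction and the proofs, and Sect. 4 lists what remains open.

## 2. Preliminaries

The ground set is $V=\{1,\dots,n\}$. An objective $f:2^V\to\mathbb R$ is monotone with $f(\emptyset)=0$, and $OPT=\max_{|S|\le k}f(S)$. We use the following notation.

- $S+v=S\cup\{v\}$, $f_S(v)=f(S+v)-f(S)$ and $f_S(T)=f(S\cup T)-f(S)$.
- $\langle F\rangle$ is the average of a set function $F$ over all subsets of size $k$.
- An algorithm with $b$ random bits draws a uniform *seed* in $\{0,1\}^b$ and then runs deterministically. It makes at most $q$ adaptive queries, on sets of any size, and returns at most $k$ elements. Its running time is unrestricted.

**Definition 2.1.** The class $\mathcal F_\gamma$ consists of the objectives such that $\sum_{v\in T}f_L(v)\ge\gamma f_L(T)$ for all disjoint $L,T\subseteq V$.

**Definition 2.2.** An *$\eta$-accurate oracle* for $f$ is a deterministic rule that maps the sequence $(S_1,\dots,S_j)$ of queries made so far to a number within $\eta f(S_j)$ of $f(S_j)$.

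The SLG starts from $S=\emptyset$. In each of $k$ iterations it draws a number $\xi$ and a sample $R$ of size $s$, and adds any $v\in R$ with $f_S(v)\ge\xi\max_{u\in R}f_S(u)$.

**Remark 1.** For $f\in\mathcal F_\gamma$, the parameter $\gamma_{\min}$ of [7] is at least $\gamma$. For $\gamma=1$, no random bits are needed even with an inexact oracle. The algorithm of [3] evaluates only feasible sets, so each marginal gain it computes is off by at most $2\eta\,OPT$, and its ratio drops by $O(k\eta)$.

## 3. The random-bit lower bound

We need one function that defeats almost all of the $2^b$ runs of an algorithm. Lowering the function on the queries of one run changes the answers given to the others, and hence changes their queries. To break this circle, we split the runs into groups and build into the function an amplified forecast of what each group will contribute. The actual contributions of the other groups are then small compared with the forecast, and fit within the error of the oracle. Brouwer's theorem supplies a self-consistent forecast.

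Fix $\gamma\in(0,1)$ and a target ratio $\alpha\in(0,1)$, and set
$$\lambda=1-\gamma,\qquad \beta=\alpha\lambda/8,\qquad \delta=\lambda\beta/5 .$$
Call $F$ *admissible* if it is a nonempty finite sum
$$F(S)=\sum_j g_j(S)\,e^{-\lambda|S\setminus W_j|},$$
where $W_j\subseteq V$ and $0<g_j(S)\le g_j(S+v)\le e^\delta g_j(S)$ for all $S$ and $v$. Positive combinations of admissible functions are admissible. Define
$$\Psi[F](S)=\ln F(\emptyset)-\ln F(S)+\beta|S|.$$

The first lemma turns admissible functions into objectives.

**Lemma 3.1.** *Let $F$ be admissible. If $f(\emptyset)=0$ and $|f-\Psi[F]|\le\delta$ everywhere, then $f\in\mathcal F_\gamma$, and $\gamma\beta\le f_L(v)\le2$ whenever $v\notin L$.*

**Proof.** Fix $L$, and let $\nu_j$ be the $j$th term of $F(L)$ divided by $F(L)$. Put $x_v=\sum_{j:\,v\notin W_j}\nu_j$ and $y_v=\lambda x_v+\beta+2\delta\in[\beta,2]$. For nonempty $T$ disjoint from $L$, Jensen's inequality gives
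$$\frac{F(L\cup T)}{F(L)}\ge\sum_j\nu_je^{-\lambda|T\setminus W_j|}\ge\exp\Big(-\lambda\sum_{v\in T}x_v\Big).$$
Hence $f_L(T)\le\sum_{v\in T}y_v$. For $v\notin L$ we also have $F(L+v)/F(L)\le e^\delta\big(1-(1-e^{-\lambda})x_v\big)$. Therefore
$$f_L(v)\ge(1-e^{-\lambda})x_v+\beta-3\delta\ge\gamma y_v,$$
where we used $1-e^{-\lambda}\ge\gamma\lambda$ and $(1-\gamma)\beta=5\delta$. These two bounds imply all the claims. □

We will bound $OPT$ from below by averaging. For any $W\subseteq V$, Maclaurin's inequality and $e^\lambda-1\le2\lambda$ give
$$\big\langle S\mapsto e^{-\lambda|S\setminus W|}\big\rangle\le e^{-\lambda k}\Big(1+(e^\lambda-1)\frac{|W|}{n}\Big)^k\le e^{-\lambda k+2\lambda k|W|/n}.\tag{1}$$

The next lemma gives a function that is constant on any prescribed family of up to $\delta n/8$ sets. It lets the adversary answer queries before it knows the rest of the family.

**Lemma 3.2.** *Let $k\le\delta n/4$, and let $\mathcal Q$ be a family of at most $\delta n/8$ subsets of $V$. There is an admissible $G\le1$ that equals $1$ on $\mathcal Q\cup\{\emptyset\}$ and satisfies $\langle G\rangle\le e^{(\delta-\lambda/2)k}$.*

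**Proof.** Give each $Q\in\mathcal Q$ an independent exponential random variable $\rho_Q$ of rate $\delta$. Call $U\subseteq V$ *closed* if, for every $Q\in\mathcal Q$, the inequality $|Q\setminus U|\le\rho_Q$ implies $Q\subseteq U$. Start from $\emptyset$ and repeatedly add a set $Q$ that violates this condition. The process stays inside every closed set, so it ends at the least closed set $W$. Moreover, $|W|\le\sum_Q\rho_Q$. Define
$$A(S)=\mathbb E\,e^{-\lambda|S\setminus W|},\qquad g(S)=\min_{X\subseteq S}\frac{e^{\delta|S\setminus X|}}{A(X)},\qquad G=gA .$$
Keeping the same $X$ shows that $g(S+v)\le e^\delta g(S)$. Replacing $X$ by $X\setminus\{v\}$ shows that $g(S)\le g(S+v)$, since $A$ is nonincreasing. Thus $G$ is admissible. The choice $X=S$ gives $G\le1$, and clearly $G(\emptyset)=1$.

Fix $Q\in\mathcal Q$. To prove $G(Q)=1$, we must show that
$$A(X)\le e^{\delta|Q\setminus X|}A(Q)\qquad\text{for all }X\subseteq Q.\tag{2}$$
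Condition on all the variables except $\rho_Q$. Let $W'\subseteq W$ be the least closed set for $\mathcal Q\setminus\{Q\}$, and put $d=|Q\setminus W'|$. With probability $e^{-\delta d}$ we have $\rho_Q\ge d$, and then $Q\subseteq W$. Otherwise $W=W'$. So, with $j=|(Q\setminus X)\setminus W'|$, the conditional expectation of $e^{-\lambda|X\setminus W|}$ is
$$\psi(j)=e^{-\delta d}+(1-e^{-\delta d})e^{-\lambda(d-j)}.$$
The function $\ln\psi$ is convex on $[0,d]$, with $\psi(d)=1$ and $\psi(0)\ge e^{-\delta d}$. For $d>0$ it follows that $\psi(j)\le\psi(0)^{1-j/d}\le e^{\delta j}\psi(0)$. The resulting bound is trivial for $d=0$. Since $j\le|Q\setminus X|$, and $X=Q$ corresponds to $j=0$, taking expectations proves (2).

Finally, put $t=2\lambda k/n\le\delta/2$. Then
$$\mathbb Ee^{t|W|}\le(1-t/\delta)^{-|\mathcal Q|}\le e^{2t|\mathcal Q|/\delta}\le e^{\lambda k/2}.$$
By (1), $\langle A\rangle\le e^{-\lambda k/2}$. The bound $g(S)\le e^{\delta|S|}$ completes the proof. □

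We now construct the adversary. Assume $k\le\delta n/4$ and $0<\eta\le1$, and fix an algorithm with $b$ random bits and $q$ queries. We modify it so that it queries $V$ first, never queries $\emptyset$, enlarges its output to $k$ elements, and queries that output last. By padding or cutting off, it makes exactly $q'=q+2$ queries whatever the answers are. A function and an oracle that defeat the modified algorithm yield the same for the original one.

Let $D\ge2$ be real and $\ell\ge1$ an integer with $D\ell\le\delta n/8$; both are chosen later. Set
$$\sigma=\frac{\eta\gamma\beta}{2},\qquad K=\frac{4q'}{\alpha\sigma},\qquad B=4K^2,\qquad w_*=2^{-b}B^{-q'/\ell-b/\log_2D}.$$
A *table* is a map from $2^V$ to the multiples of $\sigma$ in $[-3,\,n+1-\ln w_*]$. There are finitely many tables.

*Histories.* A history of length $|h|=j\le q'$ is a sequence $h=(S_1,a_1,\dots,S_{j-1},a_{j-1},S_j)$ of queries and answers that ends in a query. Its mass $\pi(h)$ is the fraction of seeds that make these queries when given these answers. We consider only histories of positive mass.

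For a table $\phi$, the *$\phi$-continuations* of $h$ are $h$ itself and its extensions in which every further answer is read from $\phi$. A continuation $h'$ is *inner* if
$$|h'|<|h|+\ell\quad\text{and}\quad\pi(h')>\pi(h)/D .$$
In particular, $h$ is inner. A continuation is an *exit* if it is not inner but the history one step before it is inner.

Distinct continuations of equal length are followed by disjoint sets of seeds. Hence there are at most $D\ell$ inner continuations. Distinct exits are also followed by disjoint sets of seeds, so their masses sum to at most $\pi(h)$.

*States.* A state is a sequence $u=(h_0,\phi_0,h_1,\dots,\phi_{t-1},h_t)$, where $h_0=(V)$ and $h_{i+1}$ is an exit of $h_i$ under $\phi_i$. The states form a finite tree with root $u_0=(h_0)$. Write $C(u,\phi)$ for the children obtained from $u$ by appending $\phi$ and an exit. Let $G_{u,\phi}$ be the function that Lemma 3.2 provides for the last queries of the inner $\phi$-continuations of $h_t$.

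Give $u$ the weight $w_u=\pi(h_t)B^{-t}$. Each exit either advances by $\ell$ queries or divides the mass by at least $D$. Since masses are at least $2^{-b}$, we have $t\le q'/\ell+b/\log_2D$. Thus
$$w_u\ge w_*,\qquad\sum_{u'\in C(u,\phi)}w_{u'}\le w_u/B.\tag{3}$$

*Forecasts.* A *policy* assigns to each state a probability distribution on tables. Given a policy, draw a table $\phi_u$ independently at every state. Working from the leaves to the root, define random set functions
$$Y_u=w_uG_{u,\phi_u}+\sum_{u'\in C(u,\phi_u)}\big(Y_{u'}+K\,\overline Y_{u'}\big),\qquad\overline Y_u=\mathbb E\,Y_u.\tag{4}$$
The terms $K\overline Y_{u'}$ are the amplified forecasts. The function $Y_u$ depends only on the tables drawn at $u$ and its descendants. By induction,
$$0\le Y_u-w_uG_{u,\phi_u}\le w_u/K.\tag{5}$$
Indeed, (5) for the children gives $Y_{u'},\overline Y_{u'}\le2w_{u'}$. By (3), the sum in (4) is then at most $2(K+1)w_u/B\le w_u/K$.

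Working from the root to the leaves, define $H_{u_0}=0$ and
$$H_{u'}=H_u+w_uG_{u,\phi}+K\sum_{u''\in C(u,\phi)}\overline Y_{u''}\qquad\text{for }u'\in C(u,\phi).\tag{6}$$
The *target* at $u$ is
$$\tau_u(S)=\beta|S|-\ln\big(H_u(S)+w_u\big).$$
Both $H_u$ and $\tau_u$ depend on the policy but not on the draws.

The following lemma makes the tables agree with the targets.

**Lemma 3.3.** *There is a policy under which, with probability one, $|\phi_u(S)-\tau_u(S)|\le\sigma$ for all $u$ and $S$.*

**Proof.** The increment in (6) is at most $2w_u$, so $w_*\le H_u+w_u\le2\sum_{i\ge0}B^{-i}<4$. Hence all targets lie in $[-2,\,n-\ln w_*]$.

Map each policy to a new one as follows. At state $u$, round the numbers $\tau_u(S)$ independently, sending $x$ to the multiple $y$ of $\sigma$ with probability $\max\{0,1-|x-y|/\sigma\}$. This gives a distribution on tables. Each $H_u(S)$ is a polynomial in the probabilities of the policy, so the map is continuous. The policies form a finite product of simplices. Brouwer's theorem gives a fixed point, which has the required property. □

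We next draw from this policy to obtain a single function and a single oracle.

**Lemma 3.4.** *There is $f\in\mathcal F_\gamma$, with marginal gains in $[\gamma\beta,2]$ and $OPT\ge\lambda k/2$, and there is an $\eta$-accurate oracle for $f$, such that all but an $\alpha/4$ fraction of the seeds return a set of value at most $\beta k+1+\ln(1/w_*)$.*

**Proof.** Draw the tables from the policy of Lemma 3.3, and put $F=Y_{u_0}$ and $f=\Psi[F]$. By (4), $F$ is a positive combination of functions $G_{u,\phi}$. Hence Lemma 3.1 applies to $f$. By Lemma 3.2, $\langle F\rangle\le F(\emptyset)e^{(\delta-\lambda/2)k}$, so $OPT\ge(\lambda/2-\delta+\beta)k\ge\lambda k/2$. Also, (5) gives
$$1\le F(\emptyset)\le1+1/K.\tag{7}$$

Define the *table run* of a seed as follows. Start at $u_0$. While at state $u$, answer from $\phi_u$. When the history becomes an exit, move to the corresponding child before answering its last query. Every query $S$ answered at $u$ ends an inner continuation, so $G_{u,\phi_u}(S)=1$.

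Fix a seed, and condition on the states $u_0,u_1,\dots$ of its table run and on the tables drawn at them. Consider a query $S$ answered at $u_t$, and put $X=H_{u_t}(S)+w_{u_t}$. Let
$$\mathcal C=\bigcup_{i<t}\big(C(u_i,\phi_{u_i})\setminus\{u_{i+1}\}\big).$$
Unrolling (4) and (6) gives
$$F=H_{u_t}+Y_{u_t}+\sum_{u\in\mathcal C}Y_u,\qquad K\sum_{u\in\mathcal C}\overline Y_u\le H_{u_t}.$$
The conditioning involves only tables at states of the run, and none of these states lies in the subtree of a member of $\mathcal C$. Thus each $Y_u$ with $u\in\mathcal C$ still has expectation $\overline Y_u$. By (5), $w_{u_t}\le Y_{u_t}(S)\le(1+1/K)w_{u_t}$. Consequently $F(S)\ge X$, and the conditional expectation of $F(S)/X-1$ is at most $1/K$.

Call a seed *faithful* if $F(S)/X\le1+\sigma$ at every query of its table run. By Markov's inequality and a union bound, a seed is unfaithful with probability at most $q'/(K\sigma)=\alpha/4$. Fix a draw in which at most an $\alpha/4$ fraction of the seeds are unfaithful.

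At every query of a faithful seed, (7) and $1/K\le\sigma$ give
$$|f(S)-\tau_{u_t}(S)|=\big|\ln F(\emptyset)-\ln(F(S)/X)\big|\le\sigma .$$
Since $S\ne\emptyset$, the table answer is within $2\sigma=\eta\gamma\beta\le\eta f(S)$ of $f(S)$.

With the tables fixed, the state of a table run is determined by its queries so far. The oracle returns the table answer if the queries so far begin some table run and that answer is within $\eta f(S)$ of $f(S)$. Otherwise it returns $f(S)$. This oracle is $\eta$-accurate, and every faithful seed follows its table run. The output $S$ of such a seed is its last query, so $F(S)\ge X\ge w_*$. Together with (7), this gives the stated bound on $f(S)$. □

It remains to choose $D$ and $\ell$.

**Theorem 3.5.** *For all $\gamma,\alpha\in(0,1)$ there is $c>0$ with the following property. Let $1\le k\le cn$, $0<\eta\le1$ and $\Lambda=\ln(n/\eta)$. Suppose that an algorithm makes at most $q$ queries and uses $b$ random bits, where*
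$$n\le q\le\frac{c\,nk}{\Lambda},\qquad b\le\frac{c\,k}{\Lambda}\ln\frac{nk}{q\Lambda}.$$
*Then there are $f\in\mathcal F_\gamma$, with marginal gains in $[\gamma\beta,2]$, and an $\eta$-accurate oracle for $f$ on which the expected value of the output is less than $\alpha\,OPT$.*

**Proof.** Put $x=nk/(q\Lambda)$. For small $c$ we have $\Lambda\ge1$, so $1/c\le x\le k\le cn$. Take $D=\sqrt x$ and $\ell=\lfloor\delta n/(8D)\rfloor$. If $c$ is small enough, then $k\le\delta n/4$, $2\le D\le\sqrt n$ and $\ell\ge\delta n/(16D)$. Hence the construction applies.

Since $q\le n^2$, we have $\ln B=O(\Lambda)$. Also $\ln D\le\Lambda$. Thus, for a constant $C_0$ depending only on $\gamma$ and $\alpha$,
$$\ln\frac1{w_*}=b\ln2+\Big(\frac{q'}{\ell}+\frac{b}{\log_2D}\Big)\ln B\le C_0\Big(\frac{qD\Lambda}{n}+\frac{b\Lambda}{\ln x}\Big)\le C_0(\sqrt c+c)k .$$
As $1\le ck$, a small enough $c$ gives $1+\ln(1/w_*)<2\beta k$. By Lemma 3.4, all but an $\alpha/4$ fraction of the seeds obtain less than $3\beta k\le\frac34\alpha\,OPT$. The remaining seeds obtain at most $OPT$. □

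**Corollary 3.6.** *Fix $\gamma,\alpha,\theta\in(0,1)$ and $\kappa>0$. There is $c'>0$ such that the following hold for all large $n$ and $n^\theta\le k\le c'n$.*

1. *An algorithm that makes at most $nk^{1-\theta}$ queries, and has expected ratio at least $\alpha$ on $\mathcal F_\gamma$ for every $n^{-\kappa}$-accurate oracle, uses more than $c'k$ random bits.*
2. *Consider the SLG with $s\le nk^{-\theta}$ and with $\xi\le1-n^{-\kappa}$ always. Suppose that its samples are computed from a seed of at most $c'k$ bits and from the elements chosen so far. Then, for some $f\in\mathcal F_\gamma$ and some valid selection rule that sees only the samples drawn so far, its expected ratio is less than $\alpha$.*

**Proof.** Apply Theorem 3.5 with $\eta=n^{-\kappa-2}$ and $q=\lfloor nk^{1-\theta}\rfloor$. Then $\Lambda=(\kappa+3)\ln n$ and $nk/(q\Lambda)\ge n^{\theta^2/2}$ for large $n$. This proves part 1.

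For part 2, apply the theorem to the algorithm that queries $S+v$ for each sampled $v$, in increasing order of $v$, and selects the largest answer. These sets have value at most $2k$, so the selected gain is within $4k\eta$ of the best in the sample. The best gain is at least $\gamma\beta$. The selection is therefore valid, because $4k\eta/(\gamma\beta)\le n^{-\kappa}$ for large $n$. □

When the samples depend on the seed alone, the adversary needs neither errors nor forecasts.

**Theorem 3.7.** *For all $\gamma,\alpha\in(0,1)$ there is $c>0$ with the following property. Let $k\le n/8$, $s\ge n/k$ and $b+1\le cn/s$. Suppose that a seed of $b$ bits determines samples $R_1,\dots,R_k$ of size at most $s$. In iteration $i$, the algorithm evaluates the gains in $R_i\setminus S$ exactly and adds a best element, if there is one, breaking ties by a fixed rule. Then there is $f\in\mathcal F_\gamma$ on which every seed obtains less than $\alpha\,OPT$.*

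**Proof.** Take $c\le1/8$, so that $s\le n/8$. Split the iterations into $N$ consecutive stages of length $\lfloor n/(8s)\rfloor$, the last possibly shorter. Then $N\le17ks/n$. Put $M=2^{b+1}/\delta$.

We define $f$ stage by stage. At the start of stage $t$, let $W_{r,t}$ be the union of the current set of seed $r$ and its samples in this stage. Then $|W_{r,t}|\le n/4$. Set
$$G_t(S)=2^{-b}\sum_re^{-\lambda|S\setminus W_{r,t}|},\qquad F_t=\sum_{i=1}^tM^{1-i}G_i .$$
Assign the value $\Psi[F_t](S)$ to every set $S$ that lies inside some $W_{r,t}$ and has no value yet. This determines stage $t$ for every seed. After stage $N$, assign $\Psi[F_N](S)$ to all remaining sets.

If $S\subseteq W_{r,t}$, then $F_t(S)\ge2^{-b}M^{1-t}$, and so
$$0\le F_N(S)-F_t(S)\le2M^{-t}\le\delta F_t(S).$$
This includes $S=\emptyset$. It follows that $|f-\Psi[F_N]|\le\delta$, and Lemma 3.1 gives $f\in\mathcal F_\gamma$. By (1), $\langle F_N\rangle\le F_N(\emptyset)e^{-\lambda k/2}$. Hence $OPT\ge\lambda k/2+\beta k-\delta\ge\lambda k/2$.

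The output of seed $r$ lies in $W_{r,N}$, and $F_N(\emptyset)\le2$. Its value is therefore at most
$$\beta k+(b+1)\ln2+(N-1)\ln M+\delta\le\beta k+N\ln M .$$
Finally, $N\ln M\le17ck\ln(2/\delta)<3\beta k$ for small $c$, and $4\beta k\le\alpha\,OPT$. □

For the sample size $s=(n/k)\ln(1/\epsilon)$ of [7], with $\epsilon\le1/e$, Theorem 3.7 requires more than $ck/\ln(1/\epsilon)-1$ bits. The last theorem limits how far the lower bounds can be raised.

**Theorem 3.8.** *Let $1\le k\le n$, $0<\epsilon<1/2$ and $\eta=\epsilon^2/(20n^5)$. There exists an algorithm that makes at most $n\ln(1/\epsilon)+k$ queries, uses $k\log_2(en/k)+O(\log(n/\epsilon))$ random bits, and has expected ratio at least $1-e^{-\gamma}-4\epsilon$ on $\mathcal F_\gamma$ for every $\eta$-accurate oracle.*

**Proof.** We may assume $OPT>0$. Put $s=\lceil(n/k)\ln(1/\epsilon)\rceil$ and $Z=\lceil n^3/\epsilon\rceil$. A random *tape* consists of $k$ independent pairs $(R_i,z_i)$. Here $R_i$ consists of $s$ independent uniform draws from $V$, and $z_i$ is independent and uniform in $\{1,\dots,Z\}$. In iteration $i$, the score of $v\in R_i$ is the answer for $S+v$ multiplied by $e^{10\eta z_iv}$. The algorithm replaces $S$ by $S+v$ for the $v$ of highest score, breaking ties by index. The *ideal run* does the same with exact values.

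Call $(S,z)$ *ambiguous* if two distinct elements of $V$ have positive exact scores whose logarithms differ by at most $4\eta$. For fixed $S$, each pair of elements causes this for at most one $z$. So the ideal run meets an ambiguous pair with probability at most $kn^2/Z\le\epsilon$. The oracle preserves zero values and changes other logarithms by at most $2\eta$. Hence the real run equals the ideal run whenever the latter meets no ambiguous pair.

We analyze the ideal run as in [7, 11, 14]. Let $S^*$ be optimal. A sample meets the $j$ elements of $S^*$ with the largest gains with probability at least $1-e^{-sj/n}\ge(1-\epsilon)j/k$. Therefore
$$\mathbb E\max_{v\in R_i}f_S(v)\ge\frac{1-\epsilon}{k}\sum_{v\in S^*}f_S(v)\ge\frac{(1-\epsilon)\gamma}{k}\big(OPT-f(S)\big).$$
The multipliers in the scores cost at most $10\eta Zn\,OPT\le(\epsilon/n)OPT$ per iteration. Solving the recurrence, the ideal run has expected ratio at least $1-e^{-\gamma}-2\epsilon$. Let $P$ be its ratio, replaced by $0$ if it meets an ambiguous pair. Then $\mathbb EP\ge1-e^{-\gamma}-3\epsilon$, and on every tape the real run has ratio at least $P$.

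For $t\in[0,1]$, the set of tapes with $P>t$ is determined by three items for each pair $(S,z)$ with $|S|\le k$: the ranking of $V$ by exact score, whether the pair is ambiguous, and whether $f(S)>t\,OPT$. As $f$ and $t$ vary, there are thus at most $J=(4\cdot n!)^{Z(en/k)^k}$ such sets.

Let $b$ be the least integer with $2^b\ge\epsilon^{-2}\ln J$. By Hoeffding's inequality and a union bound, some list of $2^b$ tapes underestimates the probability of each of these sets by at most $\epsilon$. The algorithm uses a uniform tape from this list. Integrating over $t$ shows that $\mathbb EP$ drops by at most $\epsilon$, and $b$ has the stated size. □

**Remark 2.** Fix $0<\gamma<1$ and $0<\alpha<1-e^{-\gamma}$, and consider algorithms with $O(n)$ queries to an $n^{-6}$-accurate oracle. Corollary 3.6 and Theorem 3.8 give the following bounds on the number of random bits needed for ratio $\alpha$.

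- For $n^\theta\le k\le c'n$, it lies between $\Omega(k)$ and $O(k\log(n/k))$.
- For $k=\Theta(n)$ with $k\le c'n$, it is $\Theta(k)$.

## 4. Conclusion

For any fixed submodularity ratio below one and $n^{\Omega(1)}\le k\le cn$, a constant-factor algorithm with nearly linearly many evaluations needs $\Omega(k)$ random bits if it is to tolerate inverse-polynomial errors. The fresh sampling in each iteration of the SLG thus reflects a requirement of the problem. Two questions remain open. The first is whether the bound holds for arbitrary algorithms with an exact oracle, since our fixed point relies on different runs receiving slightly different answers to the same query. The second is whether the factor $\log(n/k)$ in the upper bound is necessary.
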